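# How Heavy Can Idiosyncratic Shocks Be? Sharp Tail Thresholds for Robust PCA in a Large Universe of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust minimum variance portfolio of Fan, Wu and Yang (2024) estimates factor loadings by applying the Huber loss to the length of each day's residual. This paper determines how heavy firm-specific shocks can be before that estimator loses the factors. Let the shocks have tail index $\alpha\in(1,2)$, and let the numbers of assets and days be comparable. The Huber minimizer is consistent if and only if $\alpha>3/2$ when the factors have finite variance, and if and only if $\alpha>\sqrt2$ when they share the tail index $\alpha$. The usual algorithm, started from ordinary principal component analysis (PCA), fails for every $\alpha<2$. Started from the zero matrix, it succeeds whenever the minimizer does. At $\alpha=3/2$ we derive the limit law of the number of recovered factors, and find that this algorithm strictly outperforms the exact minimizer. We also give the thresholds for other dimensions and losses, and the sharp threshold for the whole class of methods that reweight days.

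## 1 Introduction

A large minimum variance portfolio diversifies idiosyncratic risk and hedges factor risk. The hedge requires the loading space, and PCA estimates that space poorly under heavy tails. Fan, Wu and Yang (2024), henceforth FWY, therefore give less weight to days with large residuals. They are motivated by returns without second moments. Their theorems assume exponential-type tails for the errors, and they remark that the derivation can be extended to errors with no covariance matrix.

Their weights act on days, whereas a firm-specific shock hits one entry of the return vector. Under infinite variance, a typical day in a large universe contains an entry larger than the entire common component, so there are essentially no clean days to favor. We ask how much tail weight the reweighting of days can absorb in this situation. The answer differs for the objective function, for the algorithm, and for the best possible weights.

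### 1.1 Portfolio Preliminaries

Let $P$ project onto an estimated loading space in $\mathbb R^p$. When the idiosyncratic covariance is a vanishing multiple of the identity, the minimum variance weights become

$$W(P)=\frac{(I-P)1_p}{1_p^\top(I-P)1_p}.\tag{1.1}$$

This portfolio remains meaningful when variances do not exist. We use it to translate subspace recovery into risk.

### 1.2 A Brief Literature Review

Robust losses of residual lengths appear in Maronna (2005) and Ding et al. (2006). He et al. (2023) use this estimator in factor models under the name Huber PCA. They develop theory for an entrywise variant under second moments and leave the analysis of Huber PCA open. Lerman et al. (2025) prove global convergence of a closely related iteration when the inliers lie exactly in a subspace. That reweighting can stick at a data point is familiar from Weiszfeld's algorithm (Kuhn, 1973).

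Among rotation-equivariant factor estimators, those of He et al. (2022) and Cen, Yan and Cho (2026) need no moments. They assume ellipticity, so that all assets share one random scale each day. This excludes independent heavy-tailed shocks to firms. Entrywise methods are a different class. Barigozzi, Cho and Maeng (2026) need slightly more than two moments, while Chen, Dolado and Gonzalo (2021) replace moments by quantile restrictions. The vulnerability of casewise methods to cellwise contamination is studied by Alqallaf et al. (2009) and Hubert, Raymaekers and Rousseeuw (2026).

The largest entries of a heavy-tailed matrix govern its top eigenvalues (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009). The failure of ordinary PCA below is an instance of this known fact. Our impossibility proof uses distances from a column to the span of the others, as do Bordenave, Caputo and Chafaï (2011).

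### 1.3 Our Contributions

1. We give a necessary and sufficient condition for consistency of the Huber minimizer under infinite variance. It needs neither ellipticity, nor symmetry, nor any other relation between dimension and sample size. To our knowledge, no such threshold was known.
2. We describe all iterates of the algorithm from two starting points, and obtain exact limit laws at the threshold.
3. We determine when an estimator lying in the span of the observed returns can be consistent. This class contains every reweighting of days and the two moment-free equivariant estimators above.

### 1.4 Organization

Sections 2 and 3 describe the model and the estimators. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm. Projections are orthogonal, and $c,C$ are positive constants that may change between lines. All limits are taken as $p,T\to\infty$.

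## 2 Factor Model on Asset Returns

The returns of $p$ assets follow

$$r_t=BF_t+e_t,\qquad t=1,\dots,T,\tag{2.1}$$

with a fixed and known number $m$ of latent factors. Let $P_B$ project onto the column space of $B$. For a projection $P$ of rank $m$, define the *number of recovered factors*

$$N(P)=\operatorname{tr}(PP_B)=m-\tfrac12\|P-P_B\|_F^2 .$$

An estimator is *consistent* if $N(P)\to_p m$. If $N(P)\to_p0$, it is asymptotically orthogonal to all the loadings.

## 3 Robust Estimation Approach

For $0\le\gamma<2$ and $\tau>0$, let

$$\omega_\tau(d)=\min\{1,(\tau/d)^{2-\gamma}\},\qquad \rho_\tau(d^2)=\int_0^d s\,\omega_\tau(s)\,ds .$$

For $\gamma>0$ the loss grows like $d^\gamma$, and $\gamma=1$ gives the Huber loss. Fix $q\in(0,1)$ and let $\hat\tau(P)$ be the empirical $q$-quantile of the lengths $\|(I-P)r_t\|$. The *minimizer* is any

$$\hat P\in\operatorname*{arg\,min}_{\operatorname{rank}P=m}\ \sum_{t}\rho_{\hat\tau}\big(\|(I-P)r_t\|^2\big),\tag{3.1}$$

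where $\hat\tau$ is computed from an arbitrary pilot projection of rank at most $m$.

### 3.1 Computation Algorithm

Let $\Phi(P)$ project onto $m$ leading eigenvectors of

$$V(P)=\sum_t\omega_{\hat\tau(P)}\big(\|(I-P)r_t\|\big)\,r_tr_t^\top .$$

We compare two sequences.

- **PCA start:** $P^{\rm pca}_\ell=\Phi^\ell(P_0^{\rm pca})$, where $P^{\rm pca}_0$ is the leading rank-$m$ eigenprojection of $\sum_t r_tr_t^\top$. With $\gamma=1$ and $q=0.9$ this is Algorithm 1 of FWY.
- **Zero start:** $P^{0}_\ell=\Phi^\ell(0)$. Its first weights are computed from the raw lengths $\|r_t\|$.

## 4 Assumptions and Asymptotic Theory

### 4.1 Basic Assumptions

The following assumptions hold throughout.

**Assumption 1.** $B$ is nonrandom and $B^\top B/p\to\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, with $\lambda_1\ge\dots\ge\lambda_m>0$.

**Assumption 2.** $e_t=A\xi_t$. The entries $\xi_{it}$ are i.i.d. from a fixed law with mean zero and $\mathbb P(|\xi_{it}|>y)\sim y^{-\alpha}$, where $1<\alpha<2$. The nonrandom $p\times p$ matrix $A$ has $\|A\|,\|A^{-1}\|\le C$, and its columns satisfy $p^{-1}\sum_i\|A_i\|^\alpha\to1$.

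The matrix $A$ allows heteroskedasticity and weak cross-sectional dependence. The last condition fixes the units.

**Assumption 3.** The factor process has a fixed law, is independent of the errors, and satisfies one of the following.

(a) It is stationary and ergodic with $\mathbb EF_tF_t^\top=I_m$. We then set $\nu=2$.

(b) It is i.i.d., and for some $\nu\in[\alpha,2)$ we have $cy^{-\nu}\le\mathbb P(|v^\top F_t|>y)\le Cy^{-\nu}$ for all unit vectors $v$ and all $y\ge1$.

### 4.2 Asymptotic Theory

The results depend on two scales,

$$g=T\,p^{\nu(1/2-1/\alpha)},\qquad h=T^{\gamma/\alpha}.$$

The first measures the evidence for the factors accumulated over all days. The second measures the influence of the largest single shock.

**Theorem 1.** *Let $0<\gamma<\alpha$. Then $\hat P$ is consistent if and only if $g/h\to\infty$. If $g/h\to0$, then $N(\hat P)\to_p0$.*

For intuition, take the Huber loss and $\nu=2$. A typical residual has length $p^{1/\alpha}$, so fitting a factor shortens it by about $p^{1-1/\alpha}$. This saving occurs on each of $T$ days. Fitting the largest shock instead saves $(pT)^{1/\alpha}$ once. When $p\asymp T$, the two savings balance at $\alpha=3/2$.

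For $\nu=\alpha$, the theorem gives the threshold $\sqrt2$ instead. Thus large global shocks make idiosyncratic shocks easier to withstand.

**Theorem 2.** *Let $0<\gamma<\alpha$ and $T=O(p)$. Let $\Pi$ project onto the span of the returns on the $m$ days with the largest $\|e_t\|$.*

*(a) We have $\sup_{\ell\ge0}\|P_\ell^{\rm pca}-\Pi\|\to_p0$ and $\sup_{\ell\ge0}N(P^{\rm pca}_\ell)\to_p0$.*

*(b) If $g/h\to\infty$, then $\inf_{\ell\ge1}N(P^0_\ell)\to_pm$.*

PCA fits the worst days so well that they are never downweighted enough to be released. Part (a) does not contradict the theorems of FWY. It shows that, for their algorithm, the extension to errors with no covariance matrix does not hold in general.

For $\chi>0$, let $K(\chi)$ take values in $\{0,\dots,m\}$ with

$$\mathbb P\{K(\chi)\ge i\}=\mathbb P\big\{\operatorname{Poisson}\big((\chi\lambda_i)^{-\alpha/\gamma}\big)\le m-i\big\},\qquad i=1,\dots,m.$$

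Let $S$ be the positive stable variable with $\mathbb Ee^{-sS}=\exp\{-\Gamma(1-\alpha/2)s^{\alpha/2}\}$. From now on $\tau$ denotes the $q$-quantile of $\sqrt S$, and $\mu=\mathbb E\max(\tau,\sqrt S)^{\gamma-2}$.

**Theorem 3.** *Let $0<\gamma<\alpha$, let Assumption 3(a) hold, and let $g/h\to\kappa\in(0,\infty)$.*

*(a) $N(\hat P)\Rightarrow K(\gamma\kappa\mu/2)$.*

*(b) If $T=O(p)$, then $N(P^0_\ell)\Rightarrow K(\kappa\mu)$ for any number of steps $\ell\ge1$, possibly data dependent.*

For example, take $\gamma=1$, $\alpha=3/2$ and $p/T\to y\in(0,\infty)$. The limiting probabilities of recovering all the factors are

$$\exp\{-\sqrt y\,(\mu\lambda_m)^{-3/2}\}\ \text{ for the zero start},\qquad \exp\{-\sqrt{8y}\,(\mu\lambda_m)^{-3/2}\}\ \text{ for the minimizer}.$$

Solving (3.1) exactly is therefore worse than taking one step from zero.

The next theorem identifies what the best weights can achieve.

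**Theorem 4.** *(a) If $g\to\infty$, then $\Phi(0)$ with $\gamma=0$ is consistent.*

*(b) If $g=O(1)$ and the $\xi_{it}$ are symmetric, then*

$$\sup\Big\{\frac{\|P_Bv\|}{\|(I-P_B)v\|}:\ 0\ne v\in\operatorname{span}(r_1,\dots,r_T)\Big\}=O_p(g^{1/\nu}).$$

*Hence no estimator with range in this span is consistent. If $g\to0$, every such estimator has $N\to_p0$.*

The estimator in (a) is winsorized PCA (see Raymaekers and Rousseeuw, 2019). The table lists the values of $\alpha\in(1,2)$ that give consistency when $\nu=2$ and $p\asymp T^\beta$ with $\beta\ge1$.

| Method | General $\beta$ | $p\asymp T$ | $p\asymp T^2$ |
|---|---|---|---|
| Huber iteration from PCA | none | none | none |
| Huber minimizer | $\alpha>\frac{1+2\beta}{1+\beta}$ | $\alpha>3/2$ | $\alpha>5/3$ |
| Best estimator in the span (symmetric errors) | $\alpha>\frac{2\beta}{1+\beta}$ | all | $\alpha>4/3$ |

**Corollary 1.** *Under the conditions of Theorem 2(b), suppose $\|(I-P_B)1_p\|^2\ge cp$. Then for any $\ell\ge1$,*

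$$W(P^0_\ell)^\top r_{T+1}=o_p(1),\qquad W(P^{\rm pca}_\ell)^\top r_{T+1}=p^{-1}1_p^\top BF_{T+1}+o_p(1).$$

On the same data, the zero start gives an asymptotically riskless portfolio. The PCA start keeps all the factor risk of equal weighting.

## 5 Conclusion

Reweighting days can handle firm-specific shocks of infinite variance, up to a sharp tail threshold and from a suitable start. Starting from zero saves one eigendecomposition and reaches the threshold of the Huber objective. Winsorized weights reach the threshold of the whole class.

These results are asymptotic and concern $\alpha<2$. The daily residuals examined by FWY appear lighter tailed, so we draw no conclusion about their empirical findings. We also do not analyze their thresholded error covariance, which has no population counterpart here.

## Appendix A: Basic Lemmas

All procedures are scale equivariant. Put

$$a=p^{1/\alpha},\quad b=T^{1/\alpha},\quad\sigma=\sqrt p/a,\quad n=g+h,$$

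so that $g=T\sigma^\nu$ and $h=b^\gamma$. We work with

$$x_t=r_t/a=u_t+z_t,\qquad u_t=BF_t/a,\qquad z_t=e_t/a .$$

Write $\bar v=v/\|v\|$, $U=B(B^\top B)^{-1/2}$, $y_t=P_Bx_t$, $w_t=(I-P_B)z_t$ and $d_t(P)=\|(I-P)x_t\|$. With $c_0=2-2/\alpha>0$, the assumptions give

$$\begin{gathered}\sigma\to0,\quad n=o(T),\quad T/p\le gp^{-c_0},\quad\|u_t\|\le C\sigma\|F_t\|,\\ \mathbb P(\|F_t\|>y)\le Cy^{-\nu},\qquad \textstyle\sum_t\|F_t\|^2=O_p(T^{2/\nu}).\end{gathered}\tag{A.1}$$

Let $\omega=\omega_\tau$, $\rho=\rho_\tau$, $\psi(d)=d^2\omega(d)$, $\omega_t=\omega(\|x_t\|)$ and $\omega_*=\mathbb E\omega(\sqrt S)=\tau^{2-\gamma}\mu$. The function $\omega$ is nonincreasing and Lipschitz, $\psi$ is nondecreasing, and $\omega(d/k)\le k^{2-\gamma}\omega(d)$ for $k\ge1$. Throughout, $0\le\gamma<\alpha$ and $P$ has rank at most $m$.

**Lemma A.1.** *Let $z=z_1$.*

*(i) For unit vectors $v$ and $y\ge1$,*
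$$\mathbb P(\|z\|>y)\le Cy^{-\alpha},\quad \mathbb E[(v^\top z)^2;\|z\|\le1]\le \frac Cp,\quad \mathbb E[(v^\top\bar z)^2;\|z\|>y]\le \frac{Cy^{-\alpha}}p.$$

*(ii) $\|z\|^2\Rightarrow S$, and $T\,\mathbb P(\|z\|>sb)\to s^{-\alpha}$ for every $s>0$.*

*Proof.* Write $z=A\xi/a$. Let $\xi^L$ be $\xi$ with the entries of modulus above $L$ set to zero. The tail condition and the zero mean give $\mathbb E(\xi^L_i)^2\le CL^{2-\alpha}$ and $|\mathbb E\xi_i^L|\le CL^{1-\alpha}$.

(i) The first bound follows from a union bound and Markov's inequality with $L=ya$. With $v'=A^\top v$, Cauchy–Schwarz gives

$$(v^\top z)^2\le 2(v'^\top\xi^a)^2/a^2+C\|z\|^2\sum_iv_i'^2\,1\{|\xi_i|>a\}.$$

The first term has mean at most $C(a^{-\alpha}+pa^{-2\alpha})\le C/p$. Also $\mathbb P(|\xi_i|>a)\le C/p$, and

$$\mathbb P(|\xi_i|>a,\|z\|>y)\le\mathbb P(|\xi_i|>cya)+\mathbb P(|\xi_i|>a)\,\mathbb P(\|\xi_{-i}\|>cya)\le Cy^{-\alpha}/p .$$

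The other two bounds follow.

(ii) Take $L=\epsilon a$, so that $\mathbb E\|\xi^L\|^2\le C\epsilon^{2-\alpha}a^2$. There are $O_p(1)$ remaining entries, each of size $O_p(a)$. The expected sum of $(A_i^\top A_j)^2$ over distinct pairs of them is at most $C_\epsilon\|A^\top A\|_F^2/p^2\to0$. Letting $\epsilon\downarrow0$ gives

$$\|z\|^2=a^{-2}\sum_i\|A_i\|^2\xi_i^2+o_p(1).$$

The Laplace transform of the sum converges to that of $S$, since $1-\mathbb Ee^{-s\xi_i^2}\sim\Gamma(1-\alpha/2)s^{\alpha/2}$ as $s\downarrow0$.

Now take $L=\epsilon ab$. Two entries exceed $L$ with probability $O(T^{-2})$, and $\mathbb P(\|A\xi^L\|>\eta ab)\le C\epsilon^{2-\alpha}/(\eta^2T)$. Outside these events, $\|A\xi\|$ is within $\eta ab$ of $\max_i\|A_i\||\xi_i|1\{|\xi_i|>L\}$. Moreover $T\sum_i\mathbb P(\|A_i\||\xi_i|>sab)\to s^{-\alpha}$. Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. ∎

Summing (i) over dyadic ranges of $\|z\|$ gives, for $y\ge1$,

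$$\mathbb E[\omega(\|z\|)(v^\top z)^2]\le C/p,\qquad \mathbb E[(v^\top z)^2;\|z\|\le y]\le Cy^{2-\alpha}/p.\tag{A.2}$$

Let $(j)$ denote the day with the $j$th largest $\|z_t\|$. By (ii) and independence, the variables $\|z_{(j)}\|/b$ converge jointly to the points $\zeta_1>\zeta_2>\cdots$ of a Poisson process with $\mathbb E\#\{j:\zeta_j>s\}=s^{-\alpha}$. Put $D_j=\psi(\|z_{(j)}\|)$, so that $D_j/h\Rightarrow\tau^{2-\gamma}\zeta_j^\gamma$.

**Lemma A.2.** *Fix $i\neq j$ and a nonrandom unit vector $v$. Then $\|u_{(j)}\|=O_p(\sigma)$, and both $v^\top\bar z_{(j)}$ and $\bar z_{(i)}^\top\bar z_{(j)}$ are $O_p(p^{-1/2})$. Moreover,*

$$\sum_{t\ne(j)}\omega(\|z_t\|)(\bar x_{(j)}^\top z_t)^2=O_p(T/p),\qquad\sum_{t\ne(j)}(\bar x_{(j)}^\top z_t)^2=O_p(b^2/p).$$

*Proof.* The index $(j)$ is independent of the factors, so $F_{(j)}$ has the law of $F_1$. For small $\epsilon$, with probability close to one, the first $\max(i,j)$ ordered norms lie in $(\epsilon b,b/\epsilon)$. On this event, bound each squared inner product and each displayed sum by summing over all days $s$ with $\|z_s\|>\epsilon b$. The expected number of such days is at most $C_\epsilon$, and $(x_s,z_s)$ is independent of $z_t$ for $t\ne s$. Take expectations using Lemma A.1(i) and (A.2). ∎

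In particular, $v^\top\bar x_{(j)}=O_p(p^{-1/2}+T^{-1/2})$.

Suppose $\gamma>0$. By a diagonal argument, we can choose $J\to\infty$ with $J=o(T)$ so slowly that $M=(U,\bar x_{(1)},\dots,\bar x_{(J)})$ satisfies

$$\|M^\top M-I\|\to_p0,\qquad\max_{j\le J}\Big|\frac{\|x_{(j)}\|}{\|z_{(j)}\|}-1\Big|\to_p0,\qquad\|z_{(J)}\|\to_p\infty.\tag{A.3}$$

For $\gamma=0$ take $J=0$. Call the days $(1),\dots,(J)$ *extreme* and the others *ordinary*. Write $\sum'$ for a sum over ordinary days, and put $H=\sum'\omega_tU^\top x_tx_t^\top U$.

Call a day *cancelling* if $\|x_t\|<\|z_t\|/2$. On such a day $\|z_t\|\le2\|u_t\|$, so there are $o_p(T)$ of them. On such a day we also have $\|w_t\|<\|z_t\|/2$, and (A.2) gives

$$\sum_{\rm cancelling}\psi(\|x_t\|)\le\tfrac43\sum_t\omega(\|z_t\|)\|P_Bz_t\|^2=O_p(T/p).\tag{A.4}$$

On every other day, $\|z_t\|\le2\|x_t\|$ and $\|u_t\|\le3\|x_t\|$. Hence

$$\omega_t\le9\min\{\omega(\|z_t\|),\omega(\|u_t\|)\}.\tag{A.5}$$

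**Lemma A.3.** *Suppose $\gamma>0$, or $\gamma=0$ and $g\to\infty$.*

*(i) Both $\|\sum'\omega(\|z_t\|)z_tz_t^\top\|$ and $\|\sum'\omega_tw_tw_t^\top\|$ are $o_p(n)$.*

*(ii) Uniformly in $P$, we have $T^{-1}\sum_t\min\{1,|d_t(P)-\|z_t\||\}\to_p0$ and $\hat\tau(P)/a\to_p\tau$.*

*(iii) $\operatorname{tr}H\le C\sum_t\psi(\|u_t\|)+O_p(T/p)$ and $\mathbb E\sum_t\psi(\|u_t\|)\le Cg$. If $g\to\infty$, then $H\succeq cgI$ with probability tending to one.*

*(iv) Let Assumption 3(a) hold. If weights $\tilde\omega_t\in[0,1]$ satisfy $T^{-1}\sum'|\tilde\omega_t-\omega(\|z_t\|)|\to_p0$ uniformly over some family, then uniformly over that family*
$$\textstyle\sum'\tilde\omega_tu_tu_t^\top=g\omega_*U\Lambda U^\top+o_p(g).$$

*Proof.* (i) We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Y_t$ are independent $p\times p$ matrices with $0\preceq Y_t\preceq RI$ and $\|\sum\mathbb EY_t\|\le\mu_0\le x$, then

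$$\mathbb P\big(\|\textstyle\sum Y_t\|\ge x\big)\le p\,(e\mu_0/x)^{x/R}.$$

For $\gamma>0$, take $Y_t=\omega(\|z_t\|)z_tz_t^\top1\{\|z_t\|\le\epsilon b\}$. This covers all ordinary days with probability tending to one. We may take $R=C\epsilon^\gamma h$ and, by (A.2), $\mu_0=CT/p$.

Given $\eta>0$, let $x=\eta n$ and choose $\epsilon$ so that $x/R\ge2/c_0$. By (A.1), the probability is eventually at most $p(Cp^{-c_0}/\eta)^{2/c_0}\to0$. For $\gamma=0$ no truncation is needed, since $R=\tau^2$ and $x\to\infty$. The second claim follows from the first, (A.4) and (A.5).

(ii) We have $|d_t(P)-\|z_t\||\le\|u_t\|+\|Pz_t\|$. By (i), the number of ordinary days with $\|z_t\|\le L$ and $\|Pz_t\|>\eta$ is at most $m\,o_p(n)/(\omega(L)\eta^2)=o_p(T)$, uniformly in $P$. The fraction of days with $\|u_t\|>\eta$ vanishes, and the fraction with $\|z_t\|>L$ is small for large $L$. This proves the first claim.

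The empirical law of the $\|z_t\|$ converges to the law of $\sqrt S$. Its distribution function is continuous and strictly increasing on $(0,\infty)$, so the second claim follows.

(iii) The trace bound follows from (A.2), (A.4) and (A.5). The expectation bound follows from $\psi(d)\le C\min(d^2,d^\gamma)$ and $\gamma<\nu$.

For the lower bound, let $\mathcal T=\{t:\|z_t\|\le1,\ \sigma\|F_t\|\le1\}$. These days have $\omega_t\ge c$ and are all ordinary with probability tending to one. Since $\sum_{\mathcal T}\|P_Bz_t\|^2=O_p(T/p)=o_p(g)$, it suffices to show that $\sum_{\mathcal T}\sigma^2F_tF_t^\top\succeq cgI$.

Under Assumption 3(b), for a small fixed $\delta$ and every unit vector $v$,

$$\mathbb E[\sigma^2(v^\top F_t)^2;\sigma\|F_t\|\le1]\ge\delta^2(c\delta^{-\nu}-C)\sigma^\nu\ge c'\sigma^\nu .$$

Also $\mathbb P(\|z_t\|\le1)\to\mathbb P(S\le1)>0$. The summands are independent and bounded, so each entry of the sum has variance $O(g)$. Chebyshev's inequality finishes this case.

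Under Assumption 3(a), let $\eta_t\in[0,1]$ be i.i.d. and independent of the factors. Then

$$T^{-1}\textstyle\sum_t\eta_tF_tF_t^\top-(\mathbb E\eta_1)I\to_p0.\tag{A.6}$$

Indeed, the conditional mean is handled by the ergodic theorem, and the conditional variance is at most $T^{-2}\sum\|F_t\|^4\to0$ almost surely. Take $\eta_t=1\{\|z_t\|\le1\}$. The days with $\sigma\|F_t\|>1$ are negligible because $\|F_t\|^2$ is integrable.

(iv) Apply (A.6) with $\eta_t=\omega(\|z_t\|)$. Changing the weights and deleting the extreme days alters the average by at most $L^2o_p(1)+T^{-1}\sum\|F_t\|^21\{\|F_t\|>L\}$. Let $L\to\infty$. ∎

By (ii), the weights $\omega_t(P)$ actually used in $V(P)$ equal $(1+o_p(1))\,\omega(d_t(P))$, uniformly in $t$ and $P$. In particular, $\omega_t(P)\ge(1-o_p(1))\omega_t$.

**Lemma A.4.** *Let $\gamma>0$ and $T=O(p)$, and let $\Pi^*$ project onto $\operatorname{span}(U,x_{(1)},\dots,x_{(m)})$. Uniformly over $P$ with $\|(I-\Pi^*)P\|\le1/4$,*
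$$\textstyle\|\sum'\omega_t(P)z_tz_t^\top\|=o_p(n).$$

*Proof.* We split the ordinary days into three groups.

The first group has $\|\Pi^*z_t\|\ge\|z_t\|/4$. By (A.2), (A.3) and Lemma A.2, the sum of $\psi(\|z_t\|)$ over this group is $O_p(1)$. Since $\psi$ is unbounded, the norms in the group are uniformly $O_p(1)$. The sum of $\|z_t\|^2$ over the group is therefore $O_p(1)=o_p(n)$.

The second group has $\|z_t\|\le4\|u_t\|$. Its days with $\|z_t\|\le L$ have $\omega_t(P)\le\omega(\|z_t\|)/\omega(L)$, so they contribute $o_p(n)$ by Lemma A.3(i). For its other days, (A.1) and Lemma A.1 give

$$\mathbb E\sum_t\|z_t\|^21\{L<\|z_t\|\le4\|u_t\|\}\le Cg\,\mathbb E[\|z\|^{2-\nu};\|z\|>L]\le CgL^{2-\nu-\alpha}.$$

Since $\nu+\alpha>2$, this is an arbitrarily small multiple of $g$ for large $L$.

On the remaining days, $d_t(P)\ge\|z_t\|-\|Pz_t\|-\|u_t\|\ge\|z_t\|/4$. Thus $\omega_t(P)\le C\omega(\|z_t\|)$, and Lemma A.3(i) applies. ∎

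**Lemma A.5.** *Let $V\succeq0$ have $k$th eigenvalue $\theta>0$ and a leading rank-$k$ eigenprojection $P'$. Let $\Pi'$ be any rank-$k$ projection and $Q=I-\Pi'$. Then*

$$\text{(i)}\ \ \|P'-\Pi'\|^2\le\frac{\|QVQ\|}\theta,\qquad\text{(ii)}\ \ \|P'-\Pi'\|\le\frac{\|QV\Pi'\|}{\theta-\|QVQ\|}\quad\text{if }\theta>\|QVQ\|.$$

*Proof.* The ranks are equal, so $\|P'-\Pi'\|=\|QP'\|$. Part (i) follows from $V\succeq\theta P'$. Part (ii) is the bound of Davis and Kahan (1970). It follows from $\theta\|QP'\|\le\|QVP'\|\le\|QVQ\|\|QP'\|+\|QV\Pi'\|$. ∎

## Appendix B: Proof of the Main Results

### Proof of Theorem 1

Define the reduction in loss

$$G(P)=\sum_t\phi_t(\|Px_t\|),\qquad\phi_t(s)=\rho(\|x_t\|^2)-\rho(\|x_t\|^2-s^2)=\frac12\int_0^{s^2}\omega\Big(\sqrt{\|x_t\|^2-y}\Big)\,dy .$$

The integrand lies between $\omega_t$ and $\omega_t(1-y/s^2)^{\gamma/2-1}$. Hence, for $0\le s'\le s\le\|x_t\|$,

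$$\tfrac12\omega_t(s^2-s'^2)\le\phi_t(s)-\phi_t(s')\le\gamma^{-1}\omega_ts^{2-\gamma}(s^2-s'^2)^{\gamma/2}.\tag{B.1}$$

Put $G_0(P)=\sum'\phi_t(\|Py_t\|)$, so that $0\le G_0(P)\le\operatorname{tr}H/\gamma$. Since $x_t=y_t+w_t$, (B.1) and Hölder's inequality bound $|\sum'\phi_t(\|Px_t\|)-G_0(P)|$ by

$$C\Big(\textstyle\sum'\omega_t(\|y_t\|+\|Pw_t\|)^2\Big)^{1-\gamma/4}\Big(\sum'\omega_t\|Pw_t\|^2\Big)^{\gamma/4}.$$

By Lemma A.3(i) and (iii), this is $o_p(n)$ uniformly in $P$.

For the extreme days, let $\pi_j=\|P\bar x_{(j)}\|^2$. The function $\phi_t$ is convex in $s^2$, so day $(j)$ contributes at most $\pi_j\,\rho(\|x_{(j)}\|^2)$, with equality if $\pi_j=1$. By (A.3), $\rho(\|x_{(j)}\|^2)=(1+o_p(1))D_j/\gamma$ uniformly in $j\le J$. Therefore, uniformly in $P$,

$$G_0(P)+\frac1\gamma\sum_{j:\pi_j=1}D_j-o_p(n)\le G(P)\le G_0(P)+\frac1\gamma\sum_{j\le J}D_j\pi_j+o_p(n),\tag{B.2}$$

$$N(P)+\sum_{j\le J}\pi_j=\operatorname{tr}(M^\top PM)\le m+o_p(1).\tag{B.3}$$

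In particular $\max G=O_p(n)$. Using $\hat\tau/a$ in place of $\tau$ changes $G$ by a uniform factor $1+o_p(1)$. Hence $G(\hat P)\ge\max G-o_p(n)$.

*Sufficiency.* Let $g/h\to\infty$. The extreme days contribute $O_p(h)=o_p(g)$, so the lower bound in (B.1) gives

$$o_p(g)\ge G_0(P_B)-G_0(\hat P)\ge\tfrac12\operatorname{tr}\{H(I-U^\top\hat PU)\}\ge cg\{m-N(\hat P)\}.$$

Thus $\hat P$ is consistent.

*Necessity.* Since the $D_j$ decrease and $0\le\pi_j\le1$,

$$\sum_jD_j\pi_j\le\sum_{j\le m}D_j-D_m\Big(m-\sum_j\pi_j\Big).$$

Comparing $\hat P$ with $\Pi$ through (B.2) and (B.3) now gives

$$D_mN(\hat P)\le\operatorname{tr}H+o_p(n)\le C\textstyle\sum_t\psi(\|u_t\|)+o_p(n).$$

If $g/h\to0$, this yields $N(\hat P)\to_p0$.

Suppose instead that $g/h$ is bounded along a subsequence. The first term on the right is then at most $C'h$ with probability at least $1/2$. It is independent of the event $\{D_m>4C'h\}$, whose probability has a positive limit. So $\mathbb P\{N(\hat P)\le1/2\}$ stays bounded away from zero along the subsequence. ∎

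### Proof of Theorem 2

(a) Let $Q=I-\Pi$, and write $\sum''$ for a sum over all days other than $(1),\dots,(m)$. Lemma A.2 and $T=O(p)$ give $\|\Pi P_B\|^2=O_p(1/T)$. It is therefore enough to prove the first assertion.

*The starting point.* Let $V=\sum x_tx_t^\top$. By (A.1) and $\nu\ge\alpha$, we have $\sum\|u_t\|^2=o_p(b^2)$. Also $\sum'\|z_t\|^2=o_p(b^2)$, because $T\,\mathbb E[\|z\|^2;\|z\|\le\epsilon b]\le C\epsilon^{2-\alpha}b^2$. With (A.3), the $m$th eigenvalue $\theta$ of $V$ satisfies

$$\theta\ge\|z_{(m)}\|^2-o_p(b^2),\qquad\text{while}\qquad\|QVQ\|\le\|z_{(m+1)}\|^2+o_p(b^2).$$

The gap has exact order $b^2$, since $\zeta_m>\zeta_{m+1}$ almost surely. By Lemma A.2,

$$\textstyle\sum''\|\Pi x_t\|^2\le2\sum''\|\Pi z_t\|^2+2\|\Pi P_B\|^2\sum\|u_t\|^2=O_p(b^2/T).$$

Cauchy–Schwarz gives $\|QV\Pi\|=O_p(b^2/\sqrt T)$. Lemma A.5(ii) then gives $\|P_0^{\rm pca}-\Pi\|=O_p(T^{-1/2})$.

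*An invariant ball.* Put $\delta=(nT)^{-1/4}$, so that $\delta\sqrt T\to\infty$ and $\delta^2n\to0$. With probability tending to one, the ball $\|P-\Pi\|\le\delta$ contains $P_0^{\rm pca}$. The bounds below hold uniformly on this ball.

For $j\le m$ we have $d_{(j)}(P)\le\delta\|x_{(j)}\|$, and $\delta\|x_{(j)}\|\to_p\infty$. Hence

$$\omega(d_{(j)}(P))\|x_{(j)}\|^2\ge\psi(\delta\|x_{(j)}\|)/\delta^2\ge\tau^2/\delta^2 .$$

By (A.3), the $m$th eigenvalue of $V(P)$ is at least $c\delta^{-2}$.

Next, (A.4), (A.5), Lemma A.2 and Lemma A.3(iii) give

$$\textstyle\sum''\omega_t\|\Pi x_t\|^2=O_p(T/p+g/T)=O_p(1).\tag{B.4}$$

Consider a day in this sum. If $\|\Pi x_t\|\le\|x_t\|/4$, then $d_t(P)\ge\|x_t\|/2$. Otherwise (B.4) forces $\psi(\|x_t\|)=O_p(1)$, and so $1/\omega_t=O_p(1)$. In both cases $\omega_t(P)\le O_p(1)\,\omega_t$, uniformly in $t$.

Lemma A.3 and (A.3) give $\|\sum''\omega_tx_tx_t^\top\|=O_p(n)$. Thus $\|QV(P)Q\|=O_p(n)=o_p(\delta^{-2})$. By (B.4) and Cauchy–Schwarz, $\|QV(P)\Pi\|=O_p(\sqrt n)$. Lemma A.5(ii) yields

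$$\|\Phi(P)-\Pi\|=O_p(\delta^2\sqrt n)=o_p(\delta).$$

So, with probability tending to one, $\Phi$ maps the ball into itself.

(b) Let $P=0$, or let $\|P-P_B\|\le1/4$. By Lemma A.3(iii), the $m$th eigenvalue of $V(P)$ is at least $cg$ with probability tending to one.

Consider $(I-P_B)V(P)(I-P_B)$. The ordinary days contribute $o_p(g)$, by Lemma A.3(i) if $P=0$ and by Lemma A.4 otherwise. The extreme days have $\|P\bar x_{(j)}\|\le1/4+o_p(1)$. Their weights are thus at most $C\omega_{(j)}$, and by (A.3) they contribute $O_p(h)=o_p(g)$.

Lemma A.5(i) gives $\|\Phi(P)-P_B\|=o_p(1)$ uniformly over these $P$. Induction on $\ell$ completes the proof. ∎

### Proof of Theorem 3

Put $f_i=g\omega_*\lambda_i$. Here $g\asymp h\asymp n$.

(a) Write $\phi_t(\|Py_t\|)=\frac12\tilde\omega_t\|Py_t\|^2$. The weight $\tilde\omega_t$ lies between $\omega(d_t(0))$ and $\omega(d_t(P_B))$, and it is at most $2\omega_t/\gamma$. Reset it to zero on cancelling days. By (A.4), this changes $G_0$ by $O_p(T/p)$.

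By Lemma A.3(ii), the resulting weights satisfy the hypothesis of Lemma A.3(iv). By (A.2) and (A.5), $\sum'\tilde\omega_t\|P_Bz_t\|^2=O_p(T/p)$, so we may replace $y_t$ by $u_t$. Hence, uniformly in $P$,

$$G_0(P)=\tfrac12\sum_{i\le m}f_i\|PU_i\|^2+o_p(n),$$

where $U_i$ is the $i$th column of $U$.

Assign to the columns $M_l$ of $M$ the values $v_l=f_i/2$ or $v_l=D_j/\gamma$, respectively. Let $\theta$ be the $m$th largest value and put $\hat\pi_l=\|\hat PM_l\|^2$. Compare $\hat P$, through (B.2), with the projection onto $m$ columns of largest value. This gives

$$\sum_{v_l>\theta}(v_l-\theta)(1-\hat\pi_l)+\sum_{v_l<\theta}(\theta-v_l)\hat\pi_l+\theta\Big(m-\sum_l\hat\pi_l\Big)\le o_p(n).$$

The first two terms are nonnegative, and the third is at least $-o_p(n)$ by (B.3). So each term is $o_p(n)$. In particular $\sum_l\hat\pi_l=m+o_p(1)$.

The $\zeta_j$ are distinct and have continuous laws. Thus the only ties in the limit are between equal factor values. If $\theta$ is a shock value, each factor overlap $\hat\pi_l$ is therefore $1\{v_l>\theta\}+o_p(1)$. If $\theta$ is a factor value, the shock overlaps sum to the number of shock values above $\theta$, up to $o_p(1)$.

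In both cases, $N(\hat P)$ equals the number of factor values among the $m$ largest, up to $o_p(1)$. This number is at least $i$ exactly when at most $m-i$ of the values $D_j/\gamma$ exceed $f_i/2$. In the limit, these correspond to the points with $\zeta_j^\gamma>\gamma\kappa\mu\lambda_i/2$. Their number is Poisson with the stated mean.

(b) Now assign the values $f_i$ and $D_j$. Let $\theta$ be the $m$th largest value and let $s=\#\{j:D_j\ge\theta\}$. Fix $\delta\in(0,1/4)$. We work on the event that each $D_j$ with $j\le m+1$ differs from every other value by a factor of at least $1+3\delta$. The limiting probability of this event tends to one as $\delta\downarrow0$.

Let $\Pi^+$ project onto $\operatorname{span}(U,x_{(1)},\dots,x_{(s)})$, and let

$$\mathcal P=\{P:\|(I-\Pi^+)P\|\le\delta\}.$$

This set contains $0$. Lemmas A.3(ii), A.3(iv) and A.4, with Cauchy–Schwarz for the cross terms, give uniformly on $\mathcal P$

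$$V(P)=M\operatorname{diag}\big(f_1,\dots,f_m,D_1(P),\dots,D_J(P)\big)M^\top+o_p(n),$$

where $D_j(P)=\omega_{(j)}(P)\|x_{(j)}\|^2\ge(1-o_p(1))D_j$. For $j>s$ we have $\|P\bar x_{(j)}\|\le\delta+o_p(1)$, and hence $D_j(P)\le(1+\delta)D_j$.

Let $\mathcal I$ be the set of columns with value at least $\theta$. If $\theta$ is a factor value, we also allow $\mathcal I$ to be the set with value strictly above $\theta$. Either set contains exactly the first $s$ extreme days. The diagonal entries in $\mathcal I$ exceed those outside it by at least $c_\delta n$, and those outside are $O_p(n)$.

Apply Lemma A.5(ii) with $\Pi'$ the projection onto the columns in $\mathcal I$. These columns are annihilated by $Q$, and the others are asymptotically orthogonal to $\Pi'$ by (A.3). So $\|QV(P)\Pi'\|=o_p(n)$, and the leading $|\mathcal I|$-dimensional eigenspace is within $o_p(1)$ of their span.

If $\theta$ is a shock value, then $|\mathcal I|=m$. Otherwise $m$ lies between the sizes of the two sets. In both cases, up to $o_p(1)$, the range of $\Phi(P)$ contains $\bar x_{(1)},\dots,\bar x_{(s)}$ and lies in the range of $\Pi^+$. Thus $\Phi(P)\in\mathcal P$ and $N(\Phi(P))=m-s+o_p(1)$, uniformly on $\mathcal P$. This covers all iterates. The Poisson count in (a), with the new values, gives $m-s\Rightarrow K(\kappa\mu)$. ∎

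### Proof of Theorem 4

(a) Here $J=0$. By Lemma A.3, the $m$th eigenvalue of $V(0)$ is at least $cg$ with probability tending to one, and $\|(I-P_B)V(0)(I-P_B)\|=o_p(g)$. Apply Lemma A.5(i).

(b) By (A.1), $T=o(p)$. We first show that every fixed subspace $\mathcal H$ of dimension at most $p/4$ satisfies

$$\mathbb P\{\operatorname{dist}(\xi,\mathcal H)\le y\}\le\exp(-cpy^{-\alpha})\qquad\text{for }y\ge C,\tag{B.5}$$

where $\xi$ has the law of the vector $\xi_t$.

For a subspace of dimension at most $3p/4$, the squared distances of the coordinate vectors to it average at least $1/4$. We can therefore choose coordinate vectors with indices $i_1,\dots,i_{\lfloor p/2\rfloor}$, each at distance at least $1/2$ from the span of $\mathcal H$ and its predecessors. Let $v_l$ be their normalized Gram–Schmidt residuals. Then $v_l\perp\mathcal H$, its coordinates $i_1,\dots,i_{l-1}$ vanish, and its coordinate $i_l$ is at least $1/2$.

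The event in (B.5) implies $|v_l^\top\xi|\le y$ for all $l$. Integrate out the coordinates $i_1,i_2,\dots$ in this order. At step $l$, only the $l$th remaining constraint involves coordinate $i_l$. It contributes a factor of at most

$$\sup_x\mathbb P(|\xi_{11}-x|\le2y)\le1-cy^{-\alpha}.$$

For the last bound, use the event $\{|\xi_{11}|>5y\}$ if $|x|\le3y$, and the event $\{|\xi_{11}|<y\}$ otherwise. This proves (B.5).

Let $\Delta_t$ be the distance from $z_t$ to $\operatorname{span}(U,z_s:s\ne t)$. Applying (B.5) conditionally gives $\mathbb P(\Delta_t\le y)\le\exp(-cy^{-\alpha})$ for $y\ge C/a$. The event $\mathcal E=\{\min_t\Delta_t>C/a\}$ therefore satisfies

$$\mathbb P(\mathcal E^c)\le Te^{-cp},\qquad\mathbb E[\Delta_t^{-2};\mathcal E]\le C.$$

Let $\Omega=(w_s^\top w_t)_{s,t}$ and $F=(F_1,\dots,F_T)^\top$. On $\mathcal E$, the matrix $\Omega$ is invertible and $(\Omega^{-1})_{tt}=\Delta_t^{-2}$. Changing the sign of one $z_t$ preserves both $\mathcal E$ and the joint law. So the off-diagonal entries of $\Omega^{-1}1_{\mathcal E}$ have mean zero. Conditioning on the factors gives

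$$\operatorname{tr}(F^\top\Omega^{-1}F)=O_p\big(\textstyle\sum_t\|F_t\|^2\big)=O_p(T^{2/\nu}).$$

Hence, uniformly in $\vartheta\in\mathbb R^T$,

$$\textstyle\|\sum\vartheta_tu_t\|\le C\sigma\|F^\top\vartheta\|\le O_p(g^{1/\nu})\,\|\sum\vartheta_tw_t\|.\tag{B.6}$$

Let $P_\Xi$ project onto the span of the vectors $\xi_1,\dots,\xi_T$. Its law is invariant under signed permutations of coordinates, so $\mathbb EP_\Xi\preceq(T/p)I$. Thus $\|U^\top AP_\Xi\|=O_p(\sqrt{T/p})=o_p(1)$. Since $\|A^{-1}\|\le C$, we obtain, uniformly in $\vartheta$,

$$\textstyle\|P_B\sum\vartheta_tz_t\|\le O_p(\sqrt{T/p})\,\|\sum\vartheta_tw_t\|.\tag{B.7}$$

Finally, $(I-P_B)\sum\vartheta_tx_t=\sum\vartheta_tw_t$ and $\sqrt{T/p}\le g^{1/\nu}$. Adding (B.6) and (B.7) proves the claim. ∎

### Proof of Corollary 1

For the zero start, Theorem 2(b) gives $\|W\|=O_p(p^{-1/2})$ and $B^\top W=o_p(1)$. For the PCA start, Theorem 2(a) and Lemma A.2 give $\|P_\ell^{\rm pca}1_p\|=o_p(\sqrt p)$. Hence $\|W-1_p/p\|=o_p(p^{-1/2})$ and $B^\top W=B^\top1_p/p+o_p(1)$.

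It remains to bound the idiosyncratic return. For independent centered variables and $1\le k\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_i|^k\le2\sum\mathbb E|X_i|^k$. Take $1<k<\alpha$. In both cases $W$ is independent of $e_{T+1}$, so

$$\mathbb E\big[|W^\top e_{T+1}|^k\mid W\big]\le Cp^{1-k/2}\|A^\top W\|^k=O_p(p^{1-k})=o_p(1).\qquad∎$$

## References

Alqallaf, F., S. Van Aelst, V. J. Yohai, and R. H. Zamar (2009). Propagation of outliers in multivariate data. *The Annals of Statistics* 37, 311–331.

Auffinger, A., G. Ben Arous, and S. Péché (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Annales de l'IHP Probabilités et Statistiques* 45, 589–610.

Barigozzi, M., H. Cho, and H. Maeng (2026). Tail-robust factor modelling of vector and tensor time series in high dimensions. arXiv:2407.09390.

Bordenave, C., P. Caputo, and D. Chafaï (2011). Spectrum of non-Hermitian heavy tailed random matrices. *Communications in Mathematical Physics* 307, 513–560.

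Cen, Z., H. Yan, and H. Cho (2026). Divide-and-conquer is tail- and anomaly-robust: Factor model estimation without moment constraints. arXiv:2611.10358.

Chen, L., J. J. Dolado, and J. Gonzalo (2021). Quantile factor models. *Econometrica* 89, 875–910.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Ding, C., D. Zhou, X. He, and H. Zha (2006). R1-PCA: Rotational invariant L1-norm principal component analysis for robust subspace factorization. *Proceedings of ICML*, 281–288.

Fan, Q., R. Wu, and Y. Yang (2024). Shocks-adaptive robust minimum variance portfolio for a large universe of assets. arXiv:2410.01826.

He, Y., X. Kong, L. Yu, and X. Zhang (2022). Large-dimensional factor analysis without moment constraints. *Journal of Business & Economic Statistics* 40, 302–312.

He, Y., L. Li, D. Liu, and W.-X. Zhou (2023). Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817.

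Hubert, M., J. Raymaekers, and P. J. Rousseeuw (2026). Cellwise outliers. arXiv:2604.14182.

Kuhn, H. W. (1973). A note on Fermat's problem. *Mathematical Programming* 4, 98–107.

Lerman, G., K. Li, T. Maunu, and T. Zhang (2025). Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.

Maronna, R. (2005). Principal components and orthogonal regression based on robust scales. *Technometrics* 47, 264–273.

Raymaekers, J. and P. J. Rousseeuw (2019). A generalized spatial sign covariance matrix. *Journal of Multivariate Analysis* 171, 94–111.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electronic Communications in Probability* 9, 82–91.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* 36, 299–303.
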